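\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\Pe}{\mathsf{P}_{\mathrm{e}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Measurement Matrices for Orthogonal Matching Pursuit on Random Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how reliably Orthogonal Matching Pursuit (OMP), run for $k$ iterations with the best possible incoherent $n\times p$ matrix, recovers \emph{every} signal on a random support of size $k$. For $k\log p\ll n\ll\min\{p,k^2\}$, the smallest failure probability among matrices of vanishing coherence is $\exp(-(\kappa+o(1))n/k)$, where $\kappa=0.1619\ldots$, and an explicit matrix built from Reed--Solomon codes attains it. When $k=p^{1-o(1)}$ and $k\log p\ll p$, the failure probability can be made to vanish with $(6.17\ldots+o(1))k\log p$ measurements and no fewer. We also give a directly computable coherence condition under which OMP tolerates Gaussian noise, whatever the power profile of the signal, at nearly the signal-to-noise ratio needed with orthonormal columns. Explicit sign matrices with $\mathcal{O}(k\log p)$ rows satisfy it. Finally, recovery of all signals on most supports forces the coherence to be at least of order $k/n$, so frames near the Welch bound cannot achieve it beyond $k\approx\sqrt n$.
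\end{abstract}

\section{Introduction}

Orthogonal Matching Pursuit (OMP) is the basic greedy method for finding a $k$-sparse vector $\beta\in\mathbb{C}^p$ from $y=X\beta+\eta$, where $X\in\mathbb{C}^{n\times p}$ has unit-norm columns and $\eta$ is noise. In multi-user detection, for example, the columns are signatures that are fixed in advance, the active users form a random set, and their received powers are beyond the designer's control. One then wants a deterministic matrix on which OMP succeeds for typical supports, regardless of the nonzero values, and a simple way to check that a matrix has this property.

If the worst-case coherence satisfies $\mu<1/(2k-1)$, then OMP recovers every $k$-sparse signal \cite{Tropp}, and it does so stably \cite{BenHaim,CaiWang}. By the Welch bound this covers only $k=\mathcal{O}(\sqrt n)$. Gaussian matrices with $\mathcal{O}(k\log p)$ rows work for one signal fixed in advance \cite{TroppGilbert,FletcherRangan}, but this says nothing about a particular matrix. Chi and Calderbank \cite{ChiCalderbank} set the goal of combining the advantages of the two results: a verifiable condition on $X$, $\mathcal{O}(k\log p)$ measurements, exactly $k$ iterations, and a requirement on the signal that involves only its smallest entry. Their candidate was the strong coherence property of \cite{BCJ}, with $k\lesssim1/(\mu^2\log p)$. As we explain in Section~\ref{comparison}, their argument leaves this goal open.

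In this paper we reach the goal, in a form that is uniform over all signals on the support, and we find the best that any incoherent matrix can do. Let $\Pe(X,k)$ be the fraction of supports of size $k$ that carry some signal on which noiseless OMP fails. For $k\ll n\ll\min\{p,k^2\}$ and $\log p\le n/k$, we show that the best matrix of vanishing coherence satisfies
\begin{equation}\label{summary}
\min\big\{1,\,k\,e^{-(\kappa+\gamma)n/k}\big\}\lesssim_\gamma\Pe\le p\,e^{-(\kappa-\gamma)n/k}
\end{equation}
for every fixed $\gamma>0$, where
\begin{equation}\label{kappa}
\kappa=\max_{u\ge1}\frac{h(u)}{u^2}=0.1619\ldots,\quad h(u)=u\log u-u+1.
\end{equation}
The maximum is attained at $u_*=4.92\ldots$, and the upper bound in \eqref{summary} is achieved explicitly.

The optimal matrices are far from the Welch bound. The total squared correlation between columns cannot be reduced, but it can be placed on a small fraction of the pairs, and this reduces the total \emph{absolute} correlation. We borrow this idea from group testing with random defectives \cite{Mazumdar,Inan}. For the converse, we write one column as a combination of the others with coefficients of small norm, and we slightly raise the probability that those columns are active. We show that this produces an unrecoverable support, and that its cost in relative entropy is at most about $\kappa n/k$.

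Section~\ref{backgrounds} fixes the model and defines a new coherence parameter. The results are stated in Section~\ref{main}. Section~\ref{prep} collects four lemmas, which Section~\ref{proof} uses to prove the theorems. Section~\ref{conclusion} lists what remains open.

\section{Between Average and Worst-Case Coherence}\label{backgrounds}

Let $X=[x_1,\ldots,x_p]$ have unit-norm columns, let $1\le k<p$, and write $[p]=\{1,\ldots,p\}$. Logarithms are natural. For $T\subset[p]$, let $P_T$ be the orthogonal projection onto the span of $X_T$, and let $Q_T=I-P_T$. The worst-case coherence and the absolute average coherence are
\begin{equation*}
\mu=\max_{i\ne j}|\ip{x_i}{x_j}|,\qquad
\bar\nu=\max_j\frac1{p-1}\sum_{i\ne j}|\ip{x_i}{x_j}|.
\end{equation*}
The average coherence of \cite{BCJ,ChiCalderbank} has the absolute value outside the sum. For $\theta>0$ we define the \emph{exponential coherence}
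\begin{equation*}
\nu_\theta=\max_j\frac1\theta\log\Big(\frac1{p-1}\sum_{i\ne j}e^{\theta|\ip{x_i}{x_j}|}\Big).
\end{equation*}
It increases from $\bar\nu$ to $\mu$ as $\theta$ runs from $0$ to $\infty$, and it is computed by one pass over the Gram matrix.

OMP starts from $T=\emptyset$. At each iteration it forms the residual $r=Q_Ty$ and adds to $T$ an index maximizing $|\ip{x_j}{r}|$. It returns $T$ and the least-squares estimate $\hat\beta$ supported on $T$. As in \cite{ChiCalderbank} we consider two versions. The first stops after $k$ iterations, and the second stops as soon as $\|X^Hr\|_\infty\le\delta$.

\begin{mydef}
A set $S\subset[p]$ is \emph{recoverable} if $X_S$ has full column rank and $\|X_S^\dag x_j\|_1<1$ for every $j\notin S$. The empty set is recoverable. We write $\Pe(X,k)$ for the probability that a uniformly random set of size $k$ is not recoverable.
\end{mydef}

This is Tropp's exact recovery condition \cite{Tropp}. For $y$ in the span of $X_S$ we have $x_j^Hy=(X_S^\dag x_j)^HX_S^Hy$, and $X_S^Hy$ can be any vector. So the condition says that, for every nonzero such $y$, all maximizers of $|\ip{x_j}{y}|$ lie in $S$. It therefore holds if and only if noiseless OMP recovers every signal supported in $S$ without leaving $S$, however ties are broken.

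\section{Performance Guarantees and Limits of OMP}\label{main}

\subsection{Support Recovery and Signal Reconstruction}

Given $0<\epsilon<1/2$ and $0<\alpha<1$, put
\begin{equation*}
\tau_0=\sigma\sqrt{\log\frac p\alpha},\quad
\tau_1=\sigma\sqrt{\log\frac k\alpha},\quad
\Delta=\frac{\tau_0+\tau_1}{1-2\epsilon}.
\end{equation*}

\begin{thm}\label{thm-guarantee}
Let $S$ be a uniformly random set of size $k$, let $\eta\sim\mathcal{CN}(0,\sigma^2I)$ be independent of $S$, and let $\delta=\tau_0$ and $\theta>0$. With probability at least
\begin{equation*}
1-p\,e^{-\theta(\epsilon-k\nu_\theta)}-3\alpha,
\end{equation*}
the following hold for both versions of OMP, simultaneously for all $\beta$ with support $S$.
\begin{enumerate}
\item Every index with $|\beta_i|>\Delta$ is selected, and this happens before any index outside $S$ is selected.
\item If $|\beta|_{\min}:=\min_{i\in S}|\beta_i|>\Delta$, then OMP returns $S$ after exactly $k$ iterations, and $\|\hat\beta-\beta\|_\infty\le\tau_1/(1-\epsilon)$.
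\end{enumerate}
Moreover, $\Pe(X,k)\le p\,e^{-\theta(\epsilon-k\nu_\theta)}$.
\end{thm}

Take $\alpha=1/p$ and let $\mathsf{SNR}_{\min}=k|\beta|_{\min}^2/(n\sigma^2)$. The second conclusion then applies whenever
\begin{equation*}
\mathsf{SNR}_{\min}>\frac8{(1-2\epsilon)^2}\cdot\frac{k\log p}{n},
\end{equation*}
which is the requirement sought in \cite{ChiCalderbank}. If $\epsilon$ and $\alpha$ tend to zero slowly, then $\Delta\sim\sigma(\sqrt{\log p}+\sqrt{\log k})$. For $k=o(p)$, OMP needs this level even when the columns are orthonormal.

In particular, the worst-case half of the strong coherence property can be kept if the average half is replaced by a bound on $\bar\nu$.

\begin{cor}\label{cor-strong}
If $\mu\le1/(240\log p)$ and $k\le1/(14\bar\nu)$, then the two conclusions of Theorem~\ref{thm-guarantee} hold for $\epsilon=1/4$ with probability at least $1-p^{-29}-3\alpha$.
\end{cor}

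We call a matrix \emph{explicit} if it is computed deterministically in time polynomial in its size.

\begin{thm}\label{thm-explicit}
For all $k<p$, $0<\epsilon<1/2$ and $0<\alpha<1$, there is an explicit matrix with entries $\pm1/\sqrt n$, with $\mu\le\epsilon$, and with
\begin{equation*}
n\le42\,\epsilon^{-2}\,k\log(p/\alpha)
\end{equation*}
rows, such that $p\,e^{-\theta(\epsilon-k\nu_\theta)}\le\alpha$ for $\theta=\lceil2\epsilon^{-1}\log(p/\alpha)\rceil$.
\end{thm}

\subsection{The Optimal Error Exponent}

The next two theorems are our main results. The first assumes nothing about $X$ except $\mu\le1/2$. In particular, $X$ need not be a tight frame.

\begin{thm}\label{thm-converse}
For every $\gamma>0$ there is $c>0$ with the following property. If $n\le c\min\{p,k^2\}$, then every $X\in\mathbb{C}^{n\times p}$ with $\mu\le1/2$ satisfies
\begin{equation*}
\Pe(X,k)\ge c\min\Big\{1,\;k\exp\Big(-\frac{\kappa+\gamma}{(1-\mu)^2}\cdot\frac nk\Big)\Big\}.
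\end{equation*}
\end{thm}

\begin{thm}\label{thm-sharp}
For every $\gamma>0$ there is $C$ with the following property. If $Ck\le n\le\min\{p,k^2\}/C$ and $n\ge k\log p$, then there is an explicit $X\in\mathbb{R}^{n\times p}$ with $\mu\le\gamma$ and
\begin{equation*}
\Pe(X,k)\le p\,e^{-(\kappa-\gamma)n/k}.
\end{equation*}
\end{thm}

\begin{cor}\label{cor-sharp}
Let $p\to\infty$.
\begin{enumerate}
\item If $k\log p=o(n)$ and $n=o(\min\{p,k^2\})$, then every sequence of matrices with $\mu\to0$ has $\Pe\ge e^{-(\kappa+o(1))n/k}$, and an explicit such sequence attains equality.
\item Let $k=p^{1-o(1)}$ with $k\log p=o(p)$, and let $n\sim Dk\log p$ for a constant $D>0$. Matrices with $\mu\to0$ can achieve $\Pe\to0$ if $D>1/\kappa=6.17\ldots$, and cannot if $D<1/\kappa$.
\item If $\log p\le k<p$, the least $n$ for which some matrix with $\mu\le1/2$ has $\Pe\le1/p$ is of order $\min\{p,k\log p\}$.
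\end{enumerate}
\end{cor}

Thus the factor $\log p$ cannot be lowered to the $\log(p/k)$ familiar from Basis Pursuit by any choice of incoherent matrix. Our last result shows that the coherence must not be too small either.

\begin{prop}\label{prop-low}
If $k\le n\le p/4$, then every $X$ satisfies
\begin{equation*}
k\le6n\,\big(\mu+\Pe(X,k)\big).
\end{equation*}
If $X$ is a tight frame with $p\ge2n$, then no set of size $k>2n\mu$ is recoverable.
\end{prop}

For Kerdock and Alltop Gabor frames, which are tight with $\mu=n^{-1/2}$, every support of size above $2\sqrt n$ therefore carries a signal on which OMP fails.

\subsection{Comparison with Earlier Work}\label{comparison}

The theorems of \cite{ChiCalderbank} concern a fixed list of nonzero values placed on a random support. Their proof uses the statistical orthogonality condition of \cite{BCJ}, which is a statement about one fixed vector, but applies it to vectors that depend on the support through earlier selections. We do not rely on that step. By Proposition~\ref{prop-low}, it cannot be repaired by an estimate that holds for all vectors at once.

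Schnass \cite{Schnass} proves average-case guarantees for general dictionaries when the coefficients have random signs and decay. For coefficients of equal size, her condition is no better than the worst-case one. If extra iterations are allowed, the restricted isometry property suffices \cite{Zhang,LivshitzTemlyakov}. The explicit restricted isometries of K\"ummerle and Mixon \cite{KummerleMixon} then give $k=n^{2/3-o(1)}$ for all supports, with $p=n^{1+o(1)}$. Theorem~\ref{thm-explicit} reaches $k\asymp n/\log p$ on most supports, with no decay and no extra iterations. We know of no earlier matching lower bound on $\Pe$ that covers all incoherent matrices. Theorem~\ref{thm-converse} concerns all signals on the support, so it does not conflict with the $2k\log p$ Gaussian measurements that suffice for a single signal \cite{FletcherRangan}.

Several of our ingredients are known. Lemma~\ref{lem-step} is a noisy form of the cumulative coherence arguments in \cite{Tropp,GribonvalNielsen}. Matrices from polynomial codes go back to \cite{KautzSingleton,DeVore}, and \cite{Inan} shows that logarithmically many evaluation points suffice for group testing with random defectives. The greedy choice in Theorem~\ref{thm-explicit} follows \cite{PoratRothschild}. The determinant argument in Lemma~\ref{lem-represent} is in the spirit of outlier removal \cite{BFKV}, and the truncated second moment of a mixture is standard in detection theory \cite{IngsterSuslina}. The main new steps are Lemma~\ref{lem-grow}, the change of measure built on it, and the matching construction.

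\section{Preparations for the Proofs}\label{prep}

\subsection{Interference from a Random Support}

Define $\iota(S)=\max_{j\in[p]}\sum_{i\in S\setminus\{j\}}|\ip{x_i}{x_j}|$.

\begin{lem}\label{lem-tail}
If $S$ is uniformly random of size $k$, then $\Pr(\iota(S)>\epsilon)\le p\,e^{-\theta(\epsilon-k\nu_\theta)}$.
\end{lem}

\begin{proof}
Fix $j$. If $j\in S$, replace it by a uniformly random index outside $S$. This gives a uniformly random $k$-subset $S'$ of $[p]\setminus\{j\}$ that contains $S\setminus\{j\}$. By Maclaurin's inequality, $\bbE\prod_{i\in S'}e^{\theta|\ip{x_i}{x_j}|}\le e^{k\theta\nu_\theta}$. Now use Markov's inequality and a union bound over $j$.
\end{proof}

\subsection{One Iteration under Small Interference}

\begin{lem}\label{lem-step}
Suppose that $\iota(S)\le\epsilon<1/2$. Then $S$ is recoverable. Suppose also that $\|X_S^H\eta\|_\infty\le\tau_1$ and $\|X^H\eta\|_\infty\le\tau_0$. If $\beta$ is supported in $S$, $T\subsetneq S$, $\|\beta_{S\setminus T}\|_\infty>\Delta$ and $r=Q_Ty$, then
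\begin{equation*}
\|X_S^Hr\|_\infty>\max\{\|X_{S^c}^Hr\|_\infty,\tau_0\}.
\end{equation*}
Moreover, $\|X_S^\dag y-\beta_S\|_\infty\le\tau_1/(1-\epsilon)$.
\end{lem}

\begin{proof}
For every vector $w$ we have
\begin{equation}\label{dominance}
\begin{aligned}
\|X_S^HX_Sw-w\|_\infty&\le\epsilon\|w\|_\infty,\\
\|X_{S^c}^HX_Sw\|_\infty&\le\epsilon\|w\|_\infty.
\end{aligned}
\end{equation}
Since $1-\epsilon>\epsilon$, the set $S$ is recoverable.

Write $r=X_Sw+\eta$, where $w$ agrees with $\beta$ on $S\setminus T$. Since $X_T^Hr=0$, \eqref{dominance} gives $|w_i|\le\epsilon\|w\|_\infty+\tau_1$ for $i\in T$. With $b=\|\beta_{S\setminus T}\|_\infty$, it follows that
\begin{equation*}
\|w\|_\infty\le\max\{b,\tau_1/(1-\epsilon)\}.
\end{equation*}
Taking $T=S$ and $b=0$ proves the last claim. If $b>\Delta$, then $\|w\|_\infty=b$, and so
\begin{equation*}
\|X_S^Hr\|_\infty\ge(1-\epsilon)b-\tau_1>\epsilon b+\tau_0\ge\|X_{S^c}^Hr\|_\infty.\qedhere
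\end{equation*}
\end{proof}

\subsection{Representing a Column by the Others}

\begin{lem}\label{lem-represent}
For $0<\zeta\le1/10$ there is $K=K(\zeta)$ such that the following holds whenever $p\ge2Kn/\zeta$. There are $J\subset[p]$ with $|J|\ge\zeta p$ and vectors $b^j\in\mathbb{C}^p$, $j\in J$, with $b^j_j=0$,
\begin{equation*}
\|x_j-Xb^j\|_2\le\zeta,\qquad\|b^j\|_2^2\le(1+3\zeta)n/p,
\end{equation*}
and $\sum_{j\in J}|b^j_l|^2\le Kn/p$ for every $l$.
\end{lem}

\begin{proof}
Choose $a>0$ so small that $K=\zeta^{-1}\log(1+1/a)$ satisfies $aK\le\zeta^2/4$. Put $\omega=ap/n$ and $A_U=X_UX_U^H+\omega I$. Starting from $U=[p]$, remove one index $j$ with $x_j^HA_U^{-1}x_j>Kn/p$ at a time, as long as there is one.

Each removal multiplies $\det A_U$ by $1-x_j^HA_U^{-1}x_j<e^{-Kn/p}$. The determinant is always at least $\omega^n$. Initially it is at most $(\omega+p/n)^n=\omega^n(1+1/a)^n$, by the inequality of arithmetic and geometric means. So at most $\zeta p$ indices are removed.

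For the final $U$ let $H=X_U^HA_U^{-1}X_U$. Then $0\preceq H\preceq I$ and $\operatorname{tr}H\le n$, and
\begin{equation*}
\sum_l|H_{lj}|^2\le H_{jj}\le Kn/p\qquad(j\in U).
\end{equation*}
Let $J=\{j\in U:H_{jj}\le(1+3\zeta)n/p\}$. The trace bound gives $|U\setminus J|\le p/(1+3\zeta)\le(1-2\zeta)p$, so $|J|\ge\zeta p$. Let $b^j_l=H_{lj}$ for $l\in U\setminus\{j\}$, and $b^j_l=0$ otherwise. Both bounds on sums of squares follow. Finally,
\begin{equation*}
x_j-Xb^j=\omega A_U^{-1}x_j+H_{jj}x_j.
\end{equation*}
The first term has squared norm at most $\omega H_{jj}\le aK\le\zeta^2/4$, and the second has norm at most $Kn/p\le\zeta/2$.
\end{proof}

\subsection{Growing a Support at Prescribed Rates}

If $T$ is recoverable and $j\notin T$, then
\begin{equation}\label{projection}
\|P_Tx_j\|_2^2=x_j^HX_TX_T^\dag x_j\le\mu\|X_T^\dag x_j\|_1\le\mu.
\end{equation}

\begin{lem}\label{lem-grow}
Let $0<\zeta\le1/10$ and $\lambda>0$. Suppose that $b_j=0$, $\|x_j-Xb\|_2\le\zeta$ and $\lambda(1-\mu-\zeta)\ge1+2\zeta$. Let each $l\ne j$ arrive at an independent exponential time of rate $\rho_l\ge\lambda|b_l|$, and let $S_t$ be the set of arrivals up to time $t$. Then with probability at least $\zeta^2/2$, some $S_t$ with $t\le1$ is not recoverable.
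\end{lem}

\begin{proof}
All sums below are over $l\ne j$. Put $g_l(T)=|\ip{Q_Tx_j}{x_l}|$, which is at most $1$ and vanishes for $l\in T$. For recoverable $T\not\ni j$, \eqref{projection} gives
\begin{align}
\sum_l\rho_lg_l(T)&\ge\lambda|\ip{Q_Tx_j}{Xb}|\nonumber\\
&\ge\lambda(1-\mu-\zeta)\ge1+2\zeta.\label{drive}
\end{align}
Split this sum as $F(T)+F'(T)$, where $F$ collects those $l\notin T$ for which $T\cup\{l\}$ is recoverable.

We first bound $F$. If $U=T\cup\{l\}$ is recoverable, the $l$th entry of $X_U^\dag x_j$ has modulus $g_l(T)/\|Q_Tx_l\|_2^2\ge g_l(T)$. By independence,
\begin{equation*}
\Pr(S_t=U)=(e^{\rho_lt}-1)\Pr(S_t=T)\ge t\rho_l\Pr(S_t=T).
\end{equation*}
Summing over pairs $(T,l)$, we obtain
\begin{equation}\label{good-additions}
t\,\bbE F(S_t)\le\sum_{U\text{ recoverable}}\Pr(S_t=U)\,\|X_U^\dag x_j\|_1\le1.
\end{equation}

Next let $t^*$ be the first time at which $S_t$ is not recoverable, and let $\phi$ be its density. Since $g_l\le1$, the quantity $F'(T)$ is at most the rate at which the process jumps from $T$ to a set that is not recoverable. Hence $\bbE[\one_{t^*>t}F'(S_t)]\le\phi(t)$.

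Let $P=\Pr(t^*\le1)$. Combining the last bound with \eqref{drive} and \eqref{good-additions} gives $(1+2\zeta)(1-P)\le1/t+\phi(t)$ for $0<t\le1$. Integration over $[1-\zeta,1]$ yields
\begin{equation*}
\zeta(1+2\zeta)(1-P)\le\zeta+\zeta^2+P,
\end{equation*}
and therefore $P\ge\zeta^2/2$.
\end{proof}

\section{Proofs of the Main Results}\label{proof}

\subsection{Proof of Theorem~\ref{thm-guarantee} and Corollary~\ref{cor-strong}}

If $\|v\|_2\le1$ and $u\ge0$, then $\Pr(|\ip v\eta|>\sigma u)\le e^{-u^2}$. So, given $S$, each of the inequalities
\begin{equation*}
\|X_S^H\eta\|_\infty\le\tau_1,\quad\|X^H\eta\|_\infty\le\tau_0,\quad\|X^HQ_S\eta\|_\infty\le\tau_0
\end{equation*}
fails with probability at most $\alpha$. Lemma~\ref{lem-tail} bounds the probability that $\iota(S)>\epsilon$. None of these events involves $\beta$.

Outside them, Lemma~\ref{lem-step} shows by induction that OMP continues and selects a new index of $S$ as long as an entry above $\Delta$ remains unselected. When $T=S$ the residual is $Q_S\eta$, so the stopping rule applies. The same lemma gives the bounds on $\hat\beta-\beta$ and on $\Pe$.

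For the corollary take $\theta=240\log p$, so that $\theta\mu\le1$. Since $e^u\le1+(e-1)u$ on $[0,1]$, we have $k\nu_\theta\le(e-1)k\bar\nu\le1/8$. Hence $p\,e^{-\theta(1/4-k\nu_\theta)}\le p^{-29}$. \qed

\subsection{Proof of Theorem~\ref{thm-explicit}}

Let $d=\lceil2\epsilon^{-1}\log(p/\alpha)\rceil$. Choose $q=2^s$ in $[7k/\epsilon,14k/\epsilon)$, and choose $m$ with $p\le2^m\le2p-2$. Given linear maps $f_1,\ldots,f_d:\bbF_2^m\to\bbF_2^s$, define
\begin{equation*}
x_a=\frac1{\sqrt{dq}}\Big((-1)^{w\cdot f_t(a)}\Big)_{t\le d,\;w\in\bbF_2^s}
\end{equation*}
and keep any $p$ of these vectors. Then $n=dq\le42\epsilon^{-2}k\log(p/\alpha)$, and $\ip{x_a}{x_{a'}}=Z_d(a-a')/d$, where $Z_t(a)=\#\{i\le t:f_i(a)=0\}$. If $s>m$, injective maps make the columns orthonormal and we are done.

Otherwise identify $\bbF_2^m$ with $\bbF_{2^m}$, and let $f_t(a)$ be the first $s$ bits of $c_ta$. Choose $c_1,c_2,\ldots$ in turn to minimize the average $\Phi_t$ of $e^{Z_t(a)}$ over $a\ne0$. This takes polynomial time. For uniformly random $c_t$ and $a\ne0$ we have $\Pr(f_t(a)=0)=1/q$, so $\Phi_d\le(1+(e-1)/q)^d$.

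Since $2^m-1\le2(p-1)$, the average in the definition of $\nu_d$ is at most $1+2(\Phi_d-1)\le\Phi_d^2$. Hence $\nu_d\le2(e-1)/q\le\epsilon/(2k)$, and $p\,e^{-d(\epsilon-k\nu_d)}\le\alpha$. Finally, $\mu\le\nu_d+d^{-1}\log p\le\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm-converse}}

If $k>n$, then $\Pe=1$. So assume $R=n/k\ge1$. Then $k\ge1/c$ and $k/p\le c$. Fix a small $\zeta\le1/10$ depending on $\gamma$, and then take $c$ small in terms of $\zeta$ and $\gamma$. The constants in $\mathcal{O}(\zeta)$ are absolute, and all other implied constants may depend on $\zeta$.

\emph{Step 1: A Poisson model.} Under the law $\Pr_0$, give each index an independent Poisson process of rate $\rho=(1-\zeta)k/p$. Let $S_t$ be the set of indices with an arrival by time $t$. Let $\mathcal{E}$ be the event that, for some $t\le1$, the set $S_t$ has size at most $k$ and is not recoverable. We claim that
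\begin{equation}\label{transfer}
\Pe(X,k)\ge\tfrac12\Pr\nolimits_0(\mathcal{E}).
\end{equation}
The order of first arrivals is a uniformly random permutation. Let $S$ consist of its first $k$ entries, and let $T$ be its first initial segment that is not recoverable. On $\mathcal{E}$ we have $|T|\le k$. Condition on $T$, with $|T|\le k$. If $X_T$ is rank deficient, then so is $X_S$. Otherwise there are a nonzero $y$ in the span of $X_T$ and a maximizer $i\notin T$ of $|\ip{x_i}{y}|$, which we choose as functions of $T$. With conditional probability at least $1-k/p\ge1/2$ we have $i\notin S$, and then $S$ is not recoverable. This proves \eqref{transfer}.

\emph{Step 2: Tilted laws.} Take $J$ and $b^j$ from Lemma~\ref{lem-represent}, and put
\begin{equation*}
\lambda=\frac{1+2\zeta}{1-\mu-\zeta},\quad
M=\frac{\lambda^2(1+3\zeta)n}{\rho p}=\frac{1+\mathcal{O}(\zeta)}{(1-\mu)^2}R.
\end{equation*}
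For $j\in J$, let $\Pr_j$ be the law on $[0,1]$ under which index $l$ has rate $\rho^j_l=\max\{\rho,\lambda|b^j_l|\}$. Write $v^j_l=\rho^j_l-\rho$. Then
\begin{equation}\label{excess}
0\le v^j_l\le\frac{\lambda^2|b^j_l|^2}{\rho},\qquad
\sum_l\frac{\lambda^2|b^j_l|^2}{\rho}\le M.
\end{equation}
Index $j$ has no arrival with probability $e^{-\rho}\ge1/2$. So by Lemma~\ref{lem-grow}, some $S_t$ with $t\le1$ is not recoverable with $\Pr_j$-probability at least $\zeta^2/4$.

The total number of arrivals is Poisson with mean at most $(1-\zeta)k+M$. This is at most $(1-\zeta/2)k$, because $R\le ck$. By Chebyshev's inequality, the number exceeds $k$ with probability at most $4/(\zeta^2k)\le\zeta^2/16$. Thus $\Pr_j(\mathcal{E})\ge3\zeta^2/16$.

\emph{Step 3: The cost of a tilt.} Let $N_l$ count the arrivals of $l$ in $[0,1]$. The density of $\Pr_j$ with respect to $\Pr_0$ is
\begin{equation*}
L_j=\prod_l(\rho^j_l/\rho)^{N_l}e^{-v^j_l}.
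\end{equation*}
Under $\Pr_j$, the mean and variance of $\log L_j$ are
\begin{equation*}
\sum_l\rho\,h(\rho^j_l/\rho)\le\kappa M,\qquad
\sum_l\rho^j_l\log^2(\rho^j_l/\rho)\le M.
\end{equation*}
Indeed, only indices with $\rho^j_l=\lambda|b^j_l|$ contribute, and we can use \eqref{excess} together with $h(u)\le\kappa u^2$ and $\log^2u\le u$ for $u\ge1$.

Put $\Gamma=\exp(\kappa M+4\sqrt M/\zeta)$ and $\tilde L_j=L_j\one_{L_j\le\Gamma}$. Chebyshev's inequality gives $\Pr_j(L_j>\Gamma)\le\zeta^2/16$, and so
\begin{equation}\label{first-moment}
\bbE_0[\tilde L_j\one_{\mathcal{E}}]\ge\zeta^2/8.
\end{equation}

\emph{Step 4: Averaging over $j$.} Let $Z_{jj'}=\rho^{-1}\sum_lv^j_lv^{j'}_l\ge0$. The Poisson generating function gives $\bbE_0[L_jL_{j'}]=e^{Z_{jj'}}$. Hence
\begin{equation*}
\bbE_0[\tilde L_j\tilde L_{j'}]\le\min\{e^{Z_{jj'}},\Gamma\}\le e+\Gamma Z_{jj'}.
\end{equation*}
By \eqref{excess} and Lemma~\ref{lem-represent}, for every $l$ the average of $v^j_l$ over $j\in J$ is at most $\lambda^2Kn/(\rho\zeta p^2)=\mathcal{O}(R/p)$. So the average of $Z_{jj'}$ over $J\times J$ is $\mathcal{O}(R^2/k)$.

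Averaging \eqref{first-moment} over $J$ and applying the Cauchy--Schwarz inequality, we get
\begin{equation*}
\Pr\nolimits_0(\mathcal{E})\ge\frac{\zeta^4/64}{e+\mathcal{O}(R^2\Gamma/k)}.
\end{equation*}
For $\zeta$ small enough, $R^2\Gamma=\mathcal{O}\big(e^{(\kappa+\gamma)R/(1-\mu)^2}\big)$. The theorem now follows from \eqref{transfer}. \qed

\subsection{Proof of Theorem~\ref{thm-sharp}}

Lemma~\ref{lem-step} tolerates interference only up to $1/2$. To reach $\kappa$ we must tolerate it up to $1$. We therefore use small blocks and signs, which force cancellation in the inverse Gram matrix.

Let $R=n/k$. We choose a small $\zeta$ in terms of $\gamma$, then a large $A_0$, and then a large $C$. The constants in $\mathcal{O}(\zeta)$ are absolute, and all other implied constants may depend on $\zeta$ and $A_0$. We require that
\begin{equation}\label{A0}
2\sum_{t\ge2}e^{40t/\zeta^2}A_0^{-t/5}\le\zeta.
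\end{equation}

\emph{Step 1: The matrix.} Let $d=\lfloor R/u_*\rfloor$. Let $q$ be the power of two for which $A=q/d$ lies in $[A_0,2A_0)$, and let $Q=2q$. The matrix is block diagonal, with $B=\lfloor n/(dq)\rfloor$ blocks of $dq$ rows each, and any remaining rows are zero. The $p$ columns are divided among the blocks as evenly as possible. Since $dq=\mathcal{O}(R^2)$ and $R^2\le n/C$, we have $Bdq\ge(1-\zeta)n$. Since $p\ge Cn$, each block has $m\ge Q^2/\zeta$ columns.

Consider one block, and define $r\ge3$ by $Q^{r-1}<m\le Q^r$. Identify the base-$Q$ digits with the elements of $\bbF_Q$. For $0\le a<m$, let $f_a$ be the polynomial of degree less than $r$ whose coefficients are the digits of $a$, with the least significant digit as constant term. Fix $d$ nonzero points $z\in\bbF_Q$. For each of them, choose a bijection $\varphi_z$ from $\bbF_Q$ to the signed standard basis vectors of $\mathbb{R}^q$ such that $\varphi_z(w+z^r)=-\varphi_z(w)$. The columns of the block are
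\begin{equation*}
x_a=d^{-1/2}\big(\varphi_z(f_a(z))\big)_z.
\end{equation*}

For $a\ne a'$ let $W_{aa'}$ count the chosen points with $f_a(z)-f_{a'}(z)\in\{0,z^r\}$. Put $W=0$ for columns in different blocks. Then $|\ip{x_a}{x_{a'}}|\le W_{aa'}/d$, and counting roots gives $W_{aa'}\le2r-1$. Since $r\le1+\log p/\log Q$ and $\log p\le R$, it follows that $\mu=\mathcal{O}(1/\log R)\le\gamma$.

\emph{Step 2: Counting.} Suppose that all but the lowest $t$ digits of $a$ are fixed. By interpolation, the values of $f_a$ at $t$ distinct points then run exactly once over $\bbF_Q^t$.

Taking $t=2$ shows that $\sum_ax_ax_a^T=Q^2I/(dq)$ over each such group of $Q^2$ integers. So the squared spectral norm of a block is at most $2m/(dq)$.

For $t\le r-1$ and fixed $a$, the number of $a'$ with $W_{aa'}\ge t$ is at most $\binom dt2^t\lceil m/Q^t\rceil$. This is at most $(1+\zeta)m/A$ for $t=1$, and at most $2mA^{-t}$ in general. As $\min\{t,r-1\}\ge1+t/5$ for $2\le t\le2r-1$, we obtain
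\begin{equation}\label{counts}
\#\{a':W_{aa'}\ge t\}\le
\begin{cases}(1+\zeta)m/A,&t=1,\\ 2mA^{-1-t/5},&t\ge2.\end{cases}
\end{equation}

\emph{Step 3: A sufficient condition.} For each block, let $V$ be the part of $S$ in that block, and let $E=X_V^TX_V-I$. Consider the following conditions, for all $j\in[p]$ and all blocks:
\begin{align}
\textstyle\sum_{i\in S\setminus\{j\}}W_{ij}&\le(1-\zeta)d,\label{c1}\\
\textstyle\sum_{i\in S\setminus\{j\}}W_{ij}\one_{W_{ij}\ge2}&\le\zeta^2d/4,\label{c2}\\
\|E\|_{\infty\to1}&\le\zeta^2d/4.\label{c3}
\end{align}
They imply that $S$ is recoverable. Indeed, \eqref{c1} gives $\|E\|_{1\to1}\le1-\zeta$, so $\|(I+E)^{-1}\|_{1\to1}\le1/\zeta$. Let $j\notin S$ lie in the block, and put $g=X_V^Tx_j$. By \eqref{c2}, $g=g'+g''$ with $\|g'\|_\infty\le1/d$ and $\|g''\|_1\le\zeta^2/4$. Then \eqref{c3} gives $\|Eg\|_1\le\zeta^2/2$, and
\begin{equation*}
\|X_S^\dag x_j\|_1=\|g-(I+E)^{-1}Eg\|_1\le1-\zeta+\zeta/2<1.
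\end{equation*}

A violation of \eqref{c1}--\eqref{c3} persists when $S$ is enlarged, and a binomial variable with integer mean $k$ has median $k$. At the cost of a factor $2$ in the probability of a violation, we may therefore let each index belong to $S$ independently with probability $\pi=k/p$. Note that
\begin{equation*}
\pi m\le(1+\mathcal{O}(\zeta))\frac{dq}R=\mathcal{O}(R),\quad
\frac{\pi m}A\le(1+\mathcal{O}(\zeta))\frac d{u_*}.
\end{equation*}

\emph{Step 4: The first two conditions.} For nonnegative weights $w_i$ we have $\bbE e^{\theta\sum_{i\in S}w_i}\le\exp(\pi\sum_i(e^{\theta w_i}-1))$. Fix $j$ and take $\theta=\log u_*$. By \eqref{A0} and \eqref{counts}, the logarithm of the probability that \eqref{c1} fails at $j$ is at most
\begin{align*}
&-(1-\zeta)d\log u_*+(1+\mathcal{O}(\zeta))\frac d{u_*}(u_*-1)\\
&\qquad=-d\Big(\frac{h(u_*)}{u_*}-\mathcal{O}(\zeta)\Big)=-(\kappa-\mathcal{O}(\zeta))R.
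\end{align*}
Taking $\theta=40/\zeta^2$ shows in the same way that \eqref{c2} fails at $j$ with probability at most $e^{-10d+d}\le e^{-R}$.

\emph{Step 5: The third condition.} Fix a block, and put
\begin{equation*}
s=\lceil8\pi m+R\rceil,\quad\xi=\frac{\zeta^2d}{32s},\quad\ell=\Big\lceil\frac{\zeta^2d}{32}\Big\rceil.
\end{equation*}
Both $s$ and $\ell$ are of order $R$, and $\xi$ is bounded below. The Chernoff bound gives $\Pr(|V|>s)\le e^{-R}$.

Call a pair of disjoint subsets $U,U'$ of the block a \emph{witness} if $|U'|=\ell$ and, for some sign vector $v$, the vector $y=X_Uv$ satisfies $\|y\|_2^2\le2s$ and $|\ip{x_i}{y}|>\xi$ for all $i\in U'$. For given $U$ and $v$, Step 2 shows that at most $N=4ms/(dq\xi^2)$ indices qualify for $U'$. We have $\pi N=\mathcal{O}(1)$. So the probability that $V$ contains a witness is at most
\begin{equation*}
\sum_U(2\pi)^{|U|}\frac{(\pi N)^\ell}{\ell!}\le e^{2\pi m}\frac{(\pi N)^\ell}{\ell!}\le e^{-R},
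\end{equation*}
because $\log\ell!$ is of order $R\log R$.

Suppose that \eqref{c1} holds, that $|V|\le s$, and that $V$ contains no witness. Let $U\subset V$, let $v\in\{\pm1\}^V$, and put $y=X_Uv_U$. By \eqref{c1}, $\|y\|_2^2\le2s$ and $|\ip{x_i}{y}|\le1$ for $i\in V\setminus U$. Hence
\begin{equation*}
\sum_{i\in V\setminus U}|\ip{x_i}{X_Uv_U}|\le\xi s+\ell-1\le\zeta^2d/16.
\end{equation*}
For a uniformly random subset $U$ of $V$, the mean of $\one_{i\notin U}\ip{x_i}{X_Uv_U}$ is $(Ev)_i/4$. Therefore $\|Ev\|_1\le\zeta^2d/4$ for every sign vector $v$, which is \eqref{c3}.

A union bound over columns and blocks now gives
\begin{equation*}
\Pe(X,k)\le2p\big(e^{-(\kappa-\mathcal{O}(\zeta))R}+3e^{-R}\big)\le p\,e^{-(\kappa-\gamma)R}.
\end{equation*}
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor-sharp}}

The first two parts follow from Theorems~\ref{thm-converse} and~\ref{thm-sharp}, since $\gamma$ is arbitrary. In the first part the factors $k$ and $p$ are $e^{o(n/k)}$, and in the second $\log k\sim\log p$.

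In the third part, the upper bound comes from Theorems~\ref{thm-guarantee} and~\ref{thm-explicit} or from the identity matrix. For the lower bound, apply Theorem~\ref{thm-converse} with $\gamma=1/4-\kappa$. Either $n>c\min\{p,k^2\}\ge c\min\{p,k\log p\}$, or $1/p\ge ce^{-n/k}$ and thus $n\ge k\log(cp)$. \qed

\subsection{Proof of Proposition~\ref{prop-low}}

The projection $H=X^\dag X$ has a diagonal entry $H_{jj}\le n/p$. Put $b_j=0$ and $b_l=H_{lj}/(1-H_{jj})$ for $l\ne j$. Then $Xb=x_j$ and $\|b\|_2^2=H_{jj}/(1-H_{jj})\le4n/(3p)$.

For uniformly random $S$ of size $k$, let $y=X_Sb_S$. Then $\bbE\ip{x_j}{y}=k/p$, and
\begin{equation*}
\bbE\|y\|_2^2\le\frac kp\|b\|_2^2+\frac{k^2}{p^2}\le\frac{7kn}{3p^2}.
\end{equation*}
Since $|\ip{x_j}{y}|\le\|P_Sx_j\|_2\|y\|_2$, the Cauchy--Schwarz inequality and \eqref{projection} give
\begin{equation*}
\frac{3k}{7n}\le\bbE\|P_Sx_j\|_2^2\le\mu+\Pe(X,k)+\Pr(j\in S).
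\end{equation*}
As $\Pr(j\in S)\le k/(4n)$, the first claim follows.

If $X$ is tight and $S$ is recoverable, then $kp/n=\sum_j\|P_Sx_j\|_2^2\le k+p\mu$ by \eqref{projection}. For $p\ge2n$ this gives $k\le2n\mu$. \qed

\section{Conclusion}\label{conclusion}

Unmodified OMP recovers every signal on a typical support in $k$ iterations from $\mathcal{O}(k\log p)$ deterministic measurements. The guarantee can be checked from the Gram matrix, and in noise it depends only on the weakest entry. Among matrices of vanishing coherence the best error exponent is $\kappa n/k$, and it is attained by signed Reed--Solomon matrices.

Two questions remain. The prefactors $k$ and $p$ in \eqref{summary} differ, so we do not know the constant in the threshold for $n$ when $k$ is polynomially smaller than $p$. Also, Proposition~\ref{prop-low} uses signals that depend on the support. It does not decide whether Kerdock or Gabor frames admit $k\asymp n/\log p$ when the nonzero values are fixed in advance.

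\end{document}
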